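\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Sine}{\mathrm{Sine}}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\dv}{div}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Spectral statistics of interacting Bernoulli matrix ensembles:\\
averaged bulk universality at any finite temperature}
\author{Claude}
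\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider symmetric $N\times N$ matrices whose entries $\pm1$ are drawn from a Gibbs measure on
the hypercube. Within each row we assume that the local fields are bounded in mean square and that
the matrix of pair couplings is bounded in operator norm. These bounds may be arbitrarily large.
We also assume that the root mean square coupling between two entries is $o(N^{-1/2})$. We prove
that the ratios of consecutive level spacings, averaged over the spectrum, converge to those of the
GOE. For tournaments under the same assumptions the limit is that of the GUE. No independence,
decay of correlations or knowledge of the density of states is required. The result covers dense
exponential random graphs at all fixed values of their parameters, and sign matrices $B$ weighted
by $\exp(-N\Tr V(B/\sqrt N))$ for any smooth compactly supported $V$. The proof extracts a
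stationary Fokker--Planck equation for the eigenvalues from the reversibility of a single step of
the random walk on the hypercube.
\end{abstract}

\section{Introduction}

The bulk eigenvalue statistics of a large symmetric matrix with independent entries $\pm1$ are
those of the Gaussian orthogonal ensemble (GOE) \cite{EYY}. Joyner and Smilansky \cite{JS}
proposed a direct explanation. Changing the sign of one randomly chosen entry at a time defines a
walk on a hypercube, and they argued that the eigenvalues then obey approximately the
Fokker--Planck equation of Dyson's Brownian motion \cite{Dyson}. Their motive was that the existing
proofs for Bernoulli matrices all needed independent entries, whereas a walk can be set up in
almost any ensemble.

Two kinds of dependence have since been brought under control. In the first, correlations or
cumulants of the entries decay fast enough for a local law to be proved around the solution of a
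matrix Dyson equation \cite{AEK,Che,EKS}. In the second, the measure is uniform on a set with
explicit symmetries. The main example is the random regular graph, treated for growing degree in
\cite{BHKY} and recently for fixed degree in \cite{HHW,OAI}. In both situations the analysis starts
from a precise description of the Green function.

No such description is available for many ensembles in which the entries interact. Some examples
follow.
\begin{enumerate}
\item[(i)] \emph{Exponential random graphs.} A graph on $N$ vertices receives the weight
$\exp(N^2\Psi(t_1,\dots,t_k))$. Here the $t_i$ are homomorphism densities of fixed subgraphs, and
$\Psi$ is linear or, more generally, any fixed $C^2$ function. These models have first order
transitions, symmetry breaking and exponentially slow dynamics, and for general parameters even the
limiting graphon is unknown \cite{BBS,CD}.
\item[(ii)] \emph{Ising matrix models.} A sign matrix $B$ receives the weight
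$\exp(-N\Tr V(B/\sqrt N))$; we take any $V\in C_c^\infty(\R)$. Models of this type were introduced
as examples of glasses without quenched disorder \cite{CKPR}.
\item[(iii)] \emph{Spin systems on the entries.} The entries form an Ising model with bounded
external fields and uniformly summable couplings, at any fixed positive temperature. Global
spectral laws for Curie--Weiss examples are studied in \cite{HKW}.
\item[(iv)] \emph{Interacting tournaments.} A tournament is weighted as in (i), for instance by its
density of cyclic triangles.
\end{enumerate}

We show that all of these have Wigner--Dyson statistics on average over the spectrum. This follows
from one theorem, whose hypotheses bound the first and second differences of the Hamiltonian. To
our knowledge it is the first bulk universality theorem for (i), (ii) and (iv) that holds for all
values of the parameters. We do not determine the density of states, which need not converge. We
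make no claim about an individual energy or index.

The interaction exerts a force on each eigenvalue, of the same order as the level repulsion, and we
have no means of computing it. We show instead that neighbouring eigenvalues feel the same force,
so that it drops out of their spacings. The reason is a separation of time-scales. About $N$ steps
of the walk rotate neighbouring eigenvectors into each other, while the local fields hardly change.
We exploit this with a rotation spread over many scales, in the manner of Mermin and Wagner
\cite{MW}. The only a priori input is an inequality of Cram\'er--Rao type for a single row, which
takes the place of a local law.

The passage from invariance under one local move to microscopic loop equations is used for random
graphs by Bourgade and Huang \cite{BH} and by He, Huang and Wang \cite{HHW}; see also \cite{HK}.
That such equations single out the sine process is the subject of \cite{BH}. Related
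characterisations through Gibbs equations or free energy appear in \cite{Ass,CL,DHLM,EHL}. We
obtain the equations only for test functions with a cutoff, so we include a proof of the version
that we need. We claim no essential novelty for that step.

Section \ref{sec:walk} introduces the walk and states the results. Section \ref{sec:row} treats a
single row and deduces delocalisation. The stationary Fokker--Planck equation is derived in Section
\ref{sec:spec} and solved in Section \ref{sec:stat}. Section \ref{sec:anti} deals with tournaments
and Section \ref{sec:concl} with what remains open. The examples are verified in the Appendix.

\section{Random walks on interacting Bernoulli matrices}\label{sec:walk}

Let $\mathcal B_N$ be the set of symmetric $N\times N$ matrices with zero diagonal and off-diagonal
entries $\pm1$. It is a hypercube whose coordinates are the pairs $e=\{a,b\}$. We give
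$B\in\mathcal B_N$ a probability proportional to $e^{U(B)}$, where $U=U_N$ is a real function. Put
\[
D_eV=\tfrac12\big(V|_{B_e=1}-V|_{B_e=-1}\big),\qquad h_e=D_eU,\qquad J_{ef}=D_eD_fU,\qquad
w_e=\frac1{\cosh^2h_e}.
\]
We call $h_e$ the local field and $J_{ef}$ the coupling. Neither depends on $B_e$, and $J_{ee}=0$.

One step of the walk chooses $e$ uniformly and resamples $B_e$ from its conditional law, which has
mean $\tanh h_e$ and variance $w_e$. For $U=0$ this is a lazy version of the walk in \cite{JS}.
Reversibility of this step amounts to the identity
\begin{equation}\label{eq:ibp}
\E\big[(B_e-\tanh h_e)V\big]=\E\big[w_eD_eV\big]\qquad\text{for all functions }V.
\end{equation}
We use nothing else about the walk. In particular it may mix exponentially slowly.

We assume that there is a constant $\Lambda$, independent of $N$, for which the following hold.
\begin{enumerate}
\item[(A)] $\sum_{b\ne a}h_{ab}^2\le\Lambda N$ for every $B$ and every row $a$.
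\item[(B)] The matrix $(J_{ab,ac})_{b,c\neq a}$ has operator norm at most $\Lambda$ for every $B$
and every row $a$.
\item[(C)] $N^{-3}\,\E\sum_{e,f}J_{ef}^2\to0$.
\end{enumerate}
Both (B) and (C) hold if the whole matrix $(J_{ef})$ has bounded operator norm. In that case (C)
holds with a factor $N$ to spare.

We study the eigenvalues $\lambda_1\le\dots\le\lambda_N$ of
\begin{equation}\label{eq:H}
H=N^{-1/2}(B+M),\qquad \|M\|_\HS^2\le\Lambda N^2,
\end{equation}
where $M$ is deterministic, real and symmetric. The choice $M=0$ gives the balanced matrix of a
graph. The choice $M_{ab}=\one_{a\ne b}$ gives a multiple of its adjacency matrix.

Let $\Sine_1$ and $\Sine_2$ be the bulk limits of the GOE and the GUE. Since the density of states
is unknown, we use scale invariant functions of the spacings $s_k=\lambda_{k+1}-\lambda_k$.

\begin{theorem}\label{thm:gaps}
Assume (A), (B), (C) and \eqref{eq:H}. Let $j\ge2$. Let $\phi:[0,\infty)^j\to\R$ be bounded,
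continuous on $(0,\infty)^j$, and satisfy $\phi(cs)=\phi(s)$ for all $c>0$. Then
\[
\frac1N\sum_{k=1}^{N-j}\phi(s_k,\dots,s_{k+j-1})\longrightarrow\bar\phi\qquad\text{in probability},
\]
where $\bar\phi$ is the mean of $\phi$ on $j$ consecutive spacings of $\Sine_1$ under its Palm
measure.
\end{theorem}

\begin{theorem}\label{thm:proc}
Under the same assumptions, let $E$ be uniform on a compact interval $I$ and independent of $B$.
Every subsequence has a further subsequence along which
$\big(E,\sum_k\delta_{N(\lambda_k-E)}\big)$ converges in law. For the limit there is a random
$\alpha\ge0$ such that, given $(E,\alpha)$, the point process is $\Sine_1$ with intensity $\alpha$
(empty if $\alpha=0$). The numbers of points in any bounded interval are uniformly integrable, so
no eigenvalues are lost in the limit.
\end{theorem}

A tournament is described by an anti-symmetric matrix $B$ with off-diagonal entries $\pm1$. The
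definitions above apply with the coordinates $B_{ab}$, $a<b$.

\begin{theorem}\label{thm:tour}
Let $B$ be a random tournament matrix satisfying (A), (B) and (C). Let $M$ be deterministic, real
and anti-symmetric, with $\|M\|_\HS^2\le\Lambda N^2$. Then Theorems \ref{thm:gaps} and
\ref{thm:proc} hold for $H=iN^{-1/2}(B+M)$, with $\Sine_2$ in place of $\Sine_1$.
\end{theorem}

We write $\av$ for an average over indices and $\jb x=(1+x^2)^{1/2}$. Constants in $\lesssim$ may
depend on $\Lambda$, on $I$ and on fixed test functions. Further dependence is shown by subscripts.
Throughout, $N$ is large.

\section{A single row and entropic repulsion}\label{sec:row}

\subsection{The basic inequality}

A row of the matrix may be strongly correlated with the rest. Nevertheless, bounded couplings
cannot hold it close to a subspace of large codimension, unless the spins involved are frozen.

\begin{lemma}\label{lem:row}
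Let $x\in\{\pm1\}^n$ follow a Gibbs measure with fields $h_j$, variances $w_j$ and couplings
$J_{ij}$, where $\|J\|\le\Lambda$ at every vertex. Let $T$ be a linear map from $\R^n$ to a
Euclidean space, with $\|T\|\le1$ and columns $t_j$, and let $v_0$ be a fixed vector. Put
\[
v=Tx+v_0,\qquad q=|v|^2,\qquad \kappa=\sum_jw_j|t_j|^2 .
\]
There are $\gamma,c,C>0$, depending only on $\Lambda$, such that
\[
\E\exp\big(\gamma(c\sqrt{1+\kappa}-\sqrt{1+q})\big)\le C.
\]
\end{lemma}

\begin{proof}
Let $\varphi$ denote the exponential, with $\gamma,c\in(0,1]$ to be chosen. Flipping $x_j$ changes
$h_i$ by $-2x_jJ_{ij}$, and $|J_{ij}|\le\Lambda$. Hence
\begin{equation}\label{eq:Dw}
D_j\tanh h_i=w_i\big(J_{ij}+O(J_{ij}^2)\big),\qquad
D_jw_i=w_i\big(-2\tanh(h_i)J_{ij}+O(J_{ij}^2)\big).
\end{equation}
Both bracketed matrices have bounded operator norm, since $\sum_jJ_{ij}^2\le\Lambda^2$. It follows
that $\sum_j(D_j\kappa)^2\lesssim\kappa$. Also $D_jq=2t_j\cdot v-2x_j|t_j|^2$ and
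$\sum_j(t_j\cdot v)^2\le q$. So there are $a_j=a_j(x)\ge0$ with
\begin{equation}\label{eq:Dphi}
|D_j\varphi|\lesssim\gamma\varphi\,(a_j+|t_j|^2),\qquad\sum_ja_j^2\le1 .
\end{equation}

Let $\zeta_j=x_j-\tanh h_j$. We apply \eqref{eq:ibp} to $\varphi V_j$ and sum over $j$, using
\[
D_j(\varphi V_j)=\varphi D_jV_j+(D_j\varphi)(V_j-2x_jD_jV_j).
\]
First take $V_j=t_j\cdot v$, so that $D_jV_j=|t_j|^2$. By \eqref{eq:Dphi} and Cauchy--Schwarz,
\begin{equation}\label{eq:first}
\E[\varphi\,T\zeta\cdot v]=\E[\varphi\kappa]+O\big(\gamma\,\E[\varphi(1+q+\kappa)]\big).
\end{equation}
Next take $V_j=t_j\cdot T\zeta$. Let $w$ be the diagonal matrix of the $w_i$, and let $\tilde J$ be
the first bracketed matrix in \eqref{eq:Dw}. Then
\[
\sum_jw_j|D_jV_j|\le\kappa+\sum_j\big|(wT^{\mathsf T}Tw\tilde J)_{jj}\big|
\le\kappa+\|\tilde J\|\Tr(wT^{\mathsf T}Tw)\lesssim\kappa .
\]
Therefore
$\E[\varphi|T\zeta|^2]\lesssim\E[\varphi\kappa]+\E[\varphi(1+\sqrt\kappa)|T\zeta|]$, which gives
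$\E[\varphi|T\zeta|^2]\lesssim\E[\varphi(1+\kappa)]$. Insert this in \eqref{eq:first} by
Cauchy--Schwarz and fix $\gamma$ small. We obtain
\[
\E[\varphi\kappa]\le C_0\,\E[\varphi(1+q)],
\]
with $C_0$ independent of $c$.

Let $\mathcal A=\{\kappa\le2C_0(1+q)\}$. The last inequality implies
$\E[\varphi(1+q)\one_{\mathcal A^c}]\le\E[\varphi(1+q)\one_{\mathcal A}]$. Choose
$c^{-2}=4(1+2C_0)$. On $\mathcal A$ we then have $\varphi\le e^{-\gamma\sqrt{1+q}/2}$, so
$\varphi(1+q)$ is bounded there. This proves the lemma.
\end{proof}

\subsection{Delocalisation}

For $z=E+iy/N$ put
\[
G=(H-z)^{-1},\quad m=\av_aG_{aa},\quad\rho_a=\Im G_{aa},\quad\rho=\Im m,\quad
(W\rho)_a=\frac1N\sum_{b\ne a}w_{ab}\rho_b .
\]
A Stieltjes transform $f$ of a positive measure satisfies $|f'(z)|\le\Im f(z)/\Im z$. Thus $|f|$
and $\Im f$ change by at most a factor $e^d$ over a hyperbolic distance $d$. We refer to this as
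Harnack's inequality.

Condition on the minor obtained by deleting row and column $a$, and let $G^{(a)}$ be its resolvent.
Apply Lemma \ref{lem:row} to row $a$, with $T=(\frac yN\Im G^{(a)})^{1/2}$ and with $v_0$ the image
under $T$ of the corresponding row of $M$. The Schur complement formula gives
$q\le y\Im(-1/G_{aa})$. Moreover $\kappa\ge y(W\rho)_a-2$, because $G^{(a)}$ differs from the
corresponding block of $G$ by a matrix of rank one and norm at most $2N/y$.

Call row $a$ \emph{exceptional} at $z$ if $\Im(-1/G_{aa})<c_0(W\rho)_a$, where $c_0=c^2/4$. Lemma
\ref{lem:row} shows that
\begin{equation}\label{eq:exc}
\P\big(a\text{ is exceptional and }y(W\rho)_a\ge s\big)\lesssim e^{-c'\sqrt s}.
\end{equation}
This is a one-sided form of the quadratic vector equation familiar from independent entries
\cite{QVE}. By (A), for every $\varepsilon>0$ there is $\omega(\varepsilon)>0$ such that
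\begin{equation}\label{eq:free}
\text{in each row, }w_{ab}\ge\omega(\varepsilon)\text{ for at least }(1-\varepsilon)N
\text{ indices }b .
\end{equation}

In the rest of this section the heights $y$ are powers of two in $[1,N]$. Let $t(z)$ be the least
$t\ge1$ such that $|G_{bb}(z)|\ge1/t$ for at least $9N/10$ indices $b$. Call $z=E+iy/N$
\emph{$\tau$-regular} if $\rho\ge1/\tau$ and $t\le\tau$ at $E+iy'/N$ for all heights $y'\ge y$. Put
\[
t^*(E)=\max_yt(E+iy/N),\qquad O_\tau=\{E\in I:\ \min_y\rho(E+iy/N)<1/\tau\}.
\]

\begin{proposition}\label{prop:apriori}
Assume (A), (B) and \eqref{eq:H}, and let $\tau,p\ge1$.
\begin{enumerate}
\item[(a)] For every $B$, $\ |\{E\in I:t^*(E)>\tau\}|\lesssim1/\tau$ and
$\int_{O_\tau}\rho(E+i/N)\,dE\lesssim1/\tau$.
\item[(b)] For all $a$, $b$ and $z$,
\[
\E\big[|G_{aa}(z)|^p;\ z\text{ is $\tau$-regular}\big]\lesssim_{p,\tau}1,\qquad
\E\big[|G_{ab}(z)|^p;\ z\text{ is $\tau$-regular}\big]\lesssim_{p,\tau}\log^pN .
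\]
\item[(c)] For $E$ uniform on $I$, the variables $\rho(E+i/N)$ are uniformly integrable.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The function $-1/G_{bb}-z+H_{bb}$ is the Stieltjes transform of a measure of mass
$\sum_{c\ne b}H_{bc}^2$, and $\Tr H^2\lesssim N$. If $t^*(E)>\tau$, then
$\sup_y|G_{bb}|^{-1}>\tau$ for at least $N/10$ indices $b$. The first bound now follows from the
weak $(1,1)$ maximal inequality for Stieltjes transforms.

Next let $A$ be the interval with centre $E$ and radius $y/N$. Comparison of Poisson kernels gives
\begin{equation}\label{eq:mass}
\int_{5A}\rho(E'+i/N)\,dE'\lesssim|A|\,\rho(E+iy/N).
\end{equation}
Vitali's covering lemma yields the second bound.

(b) Let $\omega=\omega(1/20)$. By \eqref{eq:free} and the symmetry of $w$, the average over $b$ of
$\av_c\rho_c\one(w_{bc}<\omega)$ is at most $\rho/20$, where we set $w_{bb}=0$. So the set
$\mathcal N=\{b:(W\rho)_b\ge\omega\rho/2\}$ has at least $9N/10$ elements.

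Call $z$ \emph{sound} if at most $N/10$ rows in $\mathcal N$ are exceptional. In that case at least
$7N/10$ indices satisfy $\rho_b=|G_{bb}|^2\Im(-1/G_{bb})\gtrsim\rho/t^2$. A second use of
\eqref{eq:free} shows that at a sound point
\begin{equation}\label{eq:sound}
(W\rho)_a\gtrsim\rho/t^2\ \text{ for all }a,\qquad
|G_{aa}|\lesssim t^2/\rho\ \text{ for all non-exceptional }a .
\end{equation}
Apply \eqref{eq:exc} first to the rows in $\mathcal N$, with Markov's inequality, and then to row
$a$. This gives
\begin{equation}\label{eq:fail}
\P\big(z\text{ is $\tau$-regular, and either $z$ is not sound or $a$ is exceptional}\big)
\lesssim e^{-c\sqrt{y/\tau^3}}.
\end{equation}
Use this at height $2^jy$, together with Harnack's inequality. It shows that the event that $z$ is
$\tau$-regular and $|G_{aa}(z)|>C\tau^32^j$ has probability $O(e^{-c\sqrt{2^j/\tau^3}})$. The event
is empty when $2^jy>N$. This proves the first bound. The second follows from the spectral theorem,
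in the form
\[
|G_{ab}(z)|\lesssim1+\sum_{y'\ge y}(\rho_a\rho_b)^{1/2}(E+iy'/N).
\]

(c) Choose in turn a small $\delta$, a large $u$, a number $\tau\ge u/\delta$ and a large height
$y_0$. We claim that
\begin{equation}\label{eq:nocluster}
\P\big(z\text{ is $3\tau$-regular},\ t(z)\le u/\delta,\ \rho(z)\ge u/3\big)
\lesssim_\tau e^{-c_\tau\sqrt y}.
\end{equation}
By \eqref{eq:fail}, part (b), and the Cauchy--Schwarz and Markov inequalities, we may discard an
event of this probability. We may then assume that $z$ is sound and that the exceptional rows
contribute at most $1$ to $\rho$. The other rows have $\rho_a\lesssim u/\delta^2$ by
\eqref{eq:sound}. Take $\varepsilon$ to be a small multiple of $\delta^2$. Then \eqref{eq:free}
gives $(W\rho)_a\ge\omega(\varepsilon)u/10$ for every $a$. So the non-exceptional rows in fact have
$\rho_a\lesssim1/(\omega(\varepsilon)u)$. For $u$ large in terms of $\delta$ this contradicts
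$\rho\ge u/3$, and \eqref{eq:nocluster} follows.

Now suppose that $E\in I\setminus O_\tau$ and $\rho(E+i/N)>uy_0$. By Harnack's inequality the
largest height $y$ with $\rho(E+iy/N)>u$ satisfies $y\ge y_0$ and $\rho(E+iy/N)\le2u$. Let $A$ be
the interval with centre $E$ and radius $y/N$. Again by Harnack's inequality, each $E'\in A$ either
has $t^*(E')>u/\delta$, or is such that $E'+iy/N$ satisfies the conditions in
\eqref{eq:nocluster}. Apply (a) on a larger interval and sum \eqref{eq:nocluster} over $y\ge y_0$.
The union of these intervals $A$ then has expected length $O(\delta/u)$, once $y_0$ is large. By
\eqref{eq:mass} and Vitali's lemma,
\[
\E\int_I\rho(E+i/N)\,\one\big(\rho(E+i/N)>uy_0\big)\,dE\lesssim1/\tau+\delta .\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:deloc}
Assume (A), (B) and \eqref{eq:H}, and let $u_1,\dots,u_N$ be orthonormal eigenvectors of $H$. For
all $p\ge1$ and $\varepsilon>0$ there is $C$ such that, for large $N$, the expected number of $k$
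with $\av_a|\sqrt Nu_k(a)|^{2p}>C$ is at most $\varepsilon N$.
\end{corollary}

\begin{proof}
Since $\Tr H^2\lesssim N$, we may restrict to eigenvalues in the middle half of a large interval
$I$. If $k$ is as stated, then $\av_a|G_{aa}(E+i/N)|^p>2^{-p}C$ whenever $|E-\lambda_k|\le1/N$. So
the fraction of such $k$ is bounded by a constant times the integral of $\rho(E+i/N)$ over these
energies. By (a) and (b), they lie in the union of $O_\tau$ and a set of small expected length.
Parts (a) and (c) finish the proof.
\end{proof}

\section{Spectral statistics}\label{sec:spec}

From now on $E$ is uniform on $I$, and $\E$ includes the average over $E$. Put
\[
X=N(H-E),\qquad r_w(x)=\frac1{x-w},\qquad\m(w)=\Tr r_w(X)=m(E+w/N).
\]
We write $x_k$ for the eigenvalues of $X$, and $G(w)$ for the resolvent of $H$ at $E+w/N$. When no
argument is shown, $G$ and $\rho_a$ are evaluated at $w=i$.

The weak $(1,1)$ inequality gives $\P(|\m(iy)|>s)\lesssim1/s$ for all $y$. Also
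$\E\Im\m(iy)\le\pi/|I|$. Hence $(E,\m)$ is tight for locally uniform convergence. Fix a
subsequential limit. It has the form
\[
\m(w)=\Re\m(i)+\sum_k\Big(\frac1{x_k-w}-\frac{x_k}{1+x_k^2}\Big),
\]
where $(x_k)$ is the limiting point process, with possible multiplicities. There is no term linear
in $w$, because $\E\Im\m(iy)$ is bounded. Given $E$, the limit is stationary under real
translations of $w$.

The bounded analytic function $1/(\m+i)$ and the integrable function $\Im\m$ are Poisson integrals
of their values on the line $\Im w=1$. By the ergodic theorem and tightness,
\[
\m(iy)\longrightarrow\m_\infty\qquad(y\to\infty)
\]
almost surely, with $\m_\infty$ finite and translation invariant (compare \cite{AW}). Moreover
$\alpha=\Im\m_\infty/\pi$ is the intensity of the process given the invariant $\sigma$-field. In
particular there are no points when $\alpha=0$.

\subsection{The stationary Fokker--Planck equation}

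Let $\cR$ be the space of rational functions that have no real poles and vanish at infinity. For
$r\in\cR$ define $\Tr r$ by partial fractions from $\Tr r_w=\m(w)$ and
$\m(\bar w)=\overline{\m(w)}$. For finite $N$ this equals $\Tr r(X)$. It is always
$O_r(|\m(i)|)$.

A \emph{test function} $F$ is a smooth function of finitely many $\Tr r$ which vanishes when
$|\m(i)|$ is large. Let $g\in\cR$ satisfy $g=O(x^{-2})$. We write $\partial_gF$ for the derivative
of $F$ under $x_k\mapsto x_k+sg(x_k)$, so that $\partial_g\Tr r=\Tr(r'g)$. With
$r[x,x']=(r(x)-r(x'))/(x-x')$, put
\[
\Gamma r(x)=\Tr r[x,\cdot\,]+r'(x),\qquad\cL(F,g)=F\Tr\Gamma g+2\partial_gF .
\]
For example,
\begin{equation}\label{eq:Gamma}
\Gamma r_w=-\m(w)r_w-r_w^2 .
\end{equation}
The term $\Tr\Gamma g$ contains the level repulsion.

The next proposition states, in weak form, that the probability current of Dyson's Fokker--Planck
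equation vanishes. The interaction survives only as a force that is the same for all particles.

\begin{proposition}\label{prop:FP}
Assume (A), (B), (C) and \eqref{eq:H}. In every subsequential limit, almost surely on
$\{\alpha>0\}$,
\begin{equation}\label{eq:FP}
\E\big[\cL(F,g)+2\Re\m_\infty\,F\Tr g\ \big|\ E,\m_\infty\big]=0\qquad\text{for all }F\text{ and }g.
\end{equation}
\end{proposition}

We set up the proof here and complete it in Subsection \ref{sec:err}. By separability it is enough
to treat one pair $(F,g)$. We may assume that $F$ vanishes when $\Im\m(i)$ is small. Indeed
$|\partial_g\Im\m(i)|\lesssim\Im\m(i)$, so such a cutoff can be removed on $\{\alpha>0\}$ by
dominated convergence.

\paragraph{The divergence.}
Let $\partial_\Delta$ be the derivative with respect to $X$ in the direction $\Delta$. Let
$\partial_{ab}$ be the case $\Delta=\Delta_{ab}=e_ae_b^{\mathsf T}+e_be_a^{\mathsf T}$. For a matrix
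valued function $Y$ put $\dv Y=\sum_{a,b}(\partial_{ab}Y)_{ab}$.

The divided difference $r[x,x']$ is a finite sum of products $f_1(x)f_2(x')$ with
$f_1,f_2\in\cR$. The derivative $\partial_\Delta r(X)$ is the corresponding sum of terms
$f_1(X)\Delta f_2(X)$. Since $g$ is a product of two elements of $\cR$, for $r=g$ we can arrange
that one factor in each term is $O(x^{-2})$. Now
\begin{equation}\label{eq:PQ}
(P\Delta_{ab}Q)_{ab}=P_{aa}Q_{bb}+P_{ab}Q_{ab}.
\end{equation}
Summing over $a$ and $b$ gives, for $\chi\in\cR$ and a constant matrix $R$,
\begin{equation}\label{eq:div}
\dv\big(Fg(X)\big)=\cL(F,g),\qquad
\dv\big(g(X)R\chi(X)\big)=\Tr\big[R\,(g\Gamma\chi+\chi\Gamma g)(X)\big].
\end{equation}

\paragraph{A displacement that fixes the centre of mass.}
Let $K$ range over $2,4,\dots,2^n$, and put
\[
\chi(x)=\av_K\frac{Kx}{x^2+K^2},\qquad\psi(x)=\av_K\frac K{x^2+K^2},\qquad
g_n=(\Tr\psi)\,g-(\Tr g)\,\psi .
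\]
Then $\Tr g_n=0$, and
\begin{equation}\label{eq:chi}
\|\chi\|_\infty+\|\psi\|_\infty\lesssim1/n,\qquad\int\chi^2\lesssim2^n/n^2 .
\end{equation}
Fix a smooth compactly supported function $\varphi$, and let
\[
F_n=F\,\varphi\big(E,\av_K\m(iK),\av_K|\m(iK)|^2\big),\qquad
\mathcal D_n=\cL(F_n\Tr\psi,g)-\cL(F_n\Tr g,\psi).
\]
Thus $\mathcal D_n=\dv(F_ng_n(X))$.

On the support of $F_n$ we have $|\m(iK)|\lesssim\min(K,\sqrt n)$, where the first bound is
Harnack's inequality. Therefore
\begin{equation}\label{eq:slow}
\av_K\frac{1+|\m(iK)|^2}K\lesssim n^{-1/2}.
\end{equation}
Also $|\partial_\Delta\m(iK)|\le\|\Delta\|\Im\m(iK)/K$. So on this support the derivatives of
$\Tr\psi$ and of the factor $\varphi$ are $O(n^{-1/2}\|\Delta\|)$. Finally,
$\Tr\Gamma\psi=-\av_K\Im(\m^2+\m')(iK)$ by \eqref{eq:Gamma}.

It follows that $\mathcal D_n$ is a continuous function of $(E,\m)$, bounded uniformly in $n$. In
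the limiting process it converges almost surely, as $n\to\infty$, to
\[
\varphi(E,\m_\infty,|\m_\infty|^2)\,\Im\m_\infty\,\big(\cL(F,g)+2\Re\m_\infty\,F\Tr g\big).
\]
Proposition \ref{prop:FP} is therefore a consequence of
\begin{equation}\label{eq:goal}
\lim_{n\to\infty}\limsup_{N\to\infty}|\E\mathcal D_n|=0 .
\end{equation}

\paragraph{The force matrix.}
Fix a smooth $\vartheta:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. For
$\ell\ge1$ define symmetric matrices with zero diagonal by
\[
\sigma_{ab}=\vartheta(h_{ab}/\ell),\qquad
R_{ab}=N^{-1/2}\,\sigma_{ab}\,\frac{B_{ab}-\tanh h_{ab}}{w_{ab}} .
\]
By \eqref{eq:ibp}, every matrix valued function $Y$ satisfies
\begin{equation}\label{eq:ibp2}
N^{-1/2}\,\E\sum_{a\ne b}\sigma_{ab}D_{ab}Y_{ab}=\E\Tr(RY).
\end{equation}
A superscript $ab$ will denote evaluation after the entry $ab$ has been flipped. Conditions (A) and
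(C) give
\begin{equation}\label{eq:R}
\av_{a,b}(1-\sigma_{ab})\le\varepsilon_\ell:=\frac{\Lambda}{\ell^2}+\frac1N,\qquad
\|R\|_\HS^2\lesssim_\ell N,\qquad
\av_{a\ne b}\E\|R^{ab}-R\|^2_\HS\to0 .
\end{equation}
For the last statement note that
$\|R^{ab}-R\|_\HS^2\lesssim_\ell N^{-1}(1+\sum_eJ_{e,ab}^2)$. This is the only use of (C). Let
$\sigma'$ and $R'$ be the same objects for a second level $\ell'$.

\paragraph{The cutoff and the two vector fields.}
With $p=100$, put
\[
S=\av_a|G_{aa}|^p+\av_{K,a}|G_{aa}(iK)|^p+N^{-3}\sum_{a,b}|G_{ab}|^p,\qquad\Theta=\vartheta(S/L).
\]
Since $\Im\m(i)$ is bounded below on the support of $F$, Proposition \ref{prop:apriori}(a,b) gives
\begin{equation}\label{eq:tight}
\lim_{L\to\infty}\sup_n\limsup_{N\to\infty}\P(\m\in\operatorname{supp}F,\ S\ge L)=0 .
\end{equation}
At every height $y\geq1$ we have $|\partial_\Delta G_{ab}|\le\|\Delta\|(\rho_a\rho_b)^{1/2}$.
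H\"older's inequality then gives $|\partial_\Delta S|\lesssim\|\Delta\|S$, and so
\begin{equation}\label{eq:dTheta}
|\partial_\Delta\Theta|\lesssim\|\Delta\|\,\one(L\le S\le2L)
\end{equation}
with an absolute constant. Define
\[
Y_0=\Theta F_n\,g_n(X),\qquad Y_1=\Theta F_n\,g(X)R\,\chi(X).
\]
The first field displaces eigenvalues. The second essentially rotates the eigenvectors near $E$
into those at distances up to $2^n/N$. Its amplitude is $O(1/n)$, yet its divergence reproduces the
work $\Tr(RY_0)$ done by the unknown force.

\subsection{Error estimates}\label{sec:err}

Put $\dv_\sigma Y=\sum_{a,b}\sigma_{ab}(\partial_{ab}Y)_{ab}$, where $R$ is held fixed when $Y_1$
is differentiated. Write $\approx$ when two expectations agree up to an error that vanishes as
\[
N\to\infty,\quad\text{then }n\to\infty,\quad\text{then }\ell'\to\infty,\quad
\text{then }\ell\to\infty,\quad\text{then }L\to\infty .
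\]
We prove \eqref{eq:goal} by showing that
\begin{equation}\label{eq:chain}
\mathcal D_n\approx\dv_\sigma Y_0\approx\Tr(RY_0)\approx\dv_{\sigma'}Y_1\approx\Tr(R'Y_1)\approx0 .
\end{equation}
The quantity $\mathcal D_n$ does not depend on $\ell$, $\ell'$ or $L$, so this is enough.

We use three elementary facts. First, if the matrix $Q$ does not depend on $E$, then averaging over
$E$ alone gives
\begin{equation}\label{eq:Eav}
\E_E\|f(X)Q\|_\HS^2\lesssim\frac{\|f\|_{L^2}^2\|Q\|_\HS^2}N,\qquad
\E_E\sum_k|f(x_k)|\,|u_k\cdot Qu_k|\lesssim\frac{\|f\|_{L^1}\|Q\|_\HS}{\sqrt N}.
\end{equation}
In particular $Z=\|r_i(X)R\|_\HS$ satisfies $\E Z^2\lesssim_\ell1$. Second, for $f\in\cR$,
\begin{equation}\label{eq:entries}
N|f(X)_{ab}|\lesssim_f|G_{ab}|+(\rho_a\rho_b)^{1/2},\qquad N\|f(X)e_a\|^2\lesssim_f\rho_a .
\end{equation}
The term $|G_{ab}|$ is absent if $f=O(x^{-2})$. Third,
\begin{equation}\label{eq:holder}
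\av_{a,b}(1-\sigma_{ab})\,c_ad_b\le\big(\varepsilon_\ell\,\av_ac_a^2\,\av_bd_b^2\big)^{1/2}.
\end{equation}

\subsubsection*{Differences and derivatives}

The second and fourth relations in \eqref{eq:chain} follow from \eqref{eq:ibp2}, once
$N^{-1/2}D_{ab}$ is replaced by $\partial_{ab}$. In this step constants may depend on every
parameter except $N$.

Let $s=B_{ab}$ vary in $[-1,1]$, so that $\partial_s=\sqrt N\partial_{ab}$. There is nothing to
estimate unless $\Theta\neq0$ for some $s$. For that $s$ all entries of $G$ are $O(N^\epsilon)$,
where $\epsilon=3/p$. The perturbation of $H$ has rank two and size $O(N^{-1/2})$. By the resolvent
identity, the entries of $G$ therefore change by $o(1)$ over the whole interval.

By \eqref{eq:entries}, the $j$th derivative in $s$ of a resolvent entry is
$O(N^{-j/2+(j+1)\epsilon})$. For $j\le2$ the $j$th derivatives of $\Theta$, $F_n$, $\Tr g$ and
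$\Tr\psi$ are thus $O(N^{-j/2+2j\epsilon})$. Hence
\[
|\partial_s^2(Y_0)_{ab}|\lesssim N^{-2+5\epsilon}.
\]
The $j$th derivatives of $g(X)e_a$ and $\chi(X)e_b$ are combinations of vectors $f(X)e_a$ and
$f(X)e_b$, evaluated at $B$. Here $f$ runs over a fixed finite subset of $\cR$, and the
coefficients are $O(N^{-j/2+j\epsilon})$. So, with $R$ held fixed,
\[
|\partial_s^2(Y_1)_{ab}|\lesssim N^{-2+5\epsilon}\sum_f\sqrt N\big(\|Rf(X)e_a\|+\|Rf(X)e_b\|\big).
\]
The average of the last sum over $a$ and $b$ is $O(Z)$. Now $D_{ab}$ is the mean of $\partial_s$
over $[-1,1]$. The total expected error is therefore
$O(N^2\cdot N^{-1/2}\cdot N^{-2+5\epsilon})=o(1)$.

It remains to include the change of $R$ inside $Y_1$. Factor $g$ into two elements of $\cR$ and use
\eqref{eq:entries}. The contribution to the left side of \eqref{eq:ibp2} is at most a constant
times
\[
\sqrt N\,\E\,\av_{a\ne b}\ \one(|\m(i)|\le C)\,(1+\rho_a)^{1/2}(1+\rho_b)^{1/2}\,
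\|r_i(X^{ab})(R^{ab}-R)\|_\HS .
\]
By Cauchy--Schwarz and \eqref{eq:Eav} this is $O\big((\av\E\|R^{ab}-R\|_\HS^2)^{1/2}\big)$. It
tends to zero by \eqref{eq:R}.

\subsubsection*{The first relation}

The terms of $\dv_\sigma Y_0$ in which $\Theta$ is differentiated add up to
$F_n\partial_\Delta\Theta$. Here $\Delta$ is twice the entrywise product of $\sigma$ and $g_n(X)$,
so $\|\Delta\|\le2\|g_n(X)\|_\HS\lesssim1$. These terms are negligible by \eqref{eq:dTheta} and
\eqref{eq:tight}. So is $(1-\Theta)\mathcal D_n$.

It remains to bound the other terms with $1-\sigma_{ab}$ in place of $\sigma_{ab}$, on the event
$S\le2L$. By \eqref{eq:PQ} they are of four kinds.
\begin{itemize}
\item The products $P_{aa}Q_{bb}$ come from differentiating $g(X)$ or $\psi(X)$. They are bounded
by the average of $(1-\sigma_{ab})|G_{aa}||G_{bb}|$, taken at $i$ or averaged over the points $iK$.
By \eqref{eq:holder} they contribute $O_L(\varepsilon_\ell^{1/2})$.
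\item Differentiating $g(X)$ or $F$ gives products $P_{ab}Q_{ab}$. One factor has bounded
Hilbert--Schmidt norm, and the other has entries $O(N^{-1}(\rho_a\rho_b)^{1/2})$. By
Cauchy--Schwarz and \eqref{eq:holder} they contribute $O_L(\varepsilon_\ell^{1/4})$.
\item The products $P_{ab}Q_{ab}$ from differentiating $\psi(X)$ contribute at most
$\av_K\Im\m(iK)/K$. This is $O(n^{-1/2})$ by \eqref{eq:slow}.
\item The derivatives of $\Tr\psi$ and of the factor $\varphi$ contribute $O(n^{-1/2})$.
\end{itemize}
Hence $\mathcal D_n\approx\dv_\sigma Y_0$.

\subsubsection*{The third relation}

By \eqref{eq:chi}, $\|f(X)R\chi(X)\|_\HS\lesssim_f Z/n$ for $f\in\cR$. So the terms of
$\dv_{\sigma'}Y_1$ in which $\Theta F_n$ is differentiated are $O(Z/n)$. In the remaining terms we
wish to replace $\sigma'$ by $1$. We again use \eqref{eq:PQ}.

Differentiating $\chi(X)$ gives terms with $P=Kg(X)Rr_{\pm iK}(X)$ and $Q=r_{\pm iK}(X)$, averaged
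over $K$. The off-diagonal products contribute $O(Z\av_K(\Im\m(iK)/K)^{1/2})=O(Zn^{-1/4})$. For the
diagonal products, factor $g$ to get $N|P_{aa}|\le\rho_a^{1/2}z_a$ with $\av_az_a^2\lesssim Z^2$.
Their contribution is then at most a constant times
\[
Z\,\av_K\big(\av_{a,b}(1-\sigma'_{ab})\rho_a|G_{bb}(iK)|^2\big)^{1/2}
\lesssim_LZ\varepsilon_{\ell'}^{1/4}.
\]

Differentiating $g(X)$ gives terms with $P=f_1(X)$ and $Q=f_2(X)R\chi(X)$. The off-diagonal
products contribute $O(Z/n)$. For the diagonal products we decompose the spectrum of $X$. Let
$\Pi_0$ be the projection onto $|x|\le1$. Let $\Pi_j$ be the projection onto
$2^{j-1}<|x|\le2^j$ for $0<j<n$, and $\Pi_n$ the projection onto the rest. Then
\[
N\|\Pi_jf_2(X)^*e_b\|^2\lesssim2^{-j}\rho_b(i2^j),\qquad
\E\|\Pi_jR\chi(X)\|_\HS^2\lesssim_\ell2^j/n^2 .
\]
The second bound follows from \eqref{eq:Eav} and \eqref{eq:chi}, using $\|\chi\|_\infty$ for $j<n$
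and $\int\chi^2$ for $j=n$. The diagonal products therefore contribute at most a constant times
\[
\E\,\Theta\sum_{j=0}^n\big(\av_{a,b}(1-\sigma'_{ab})|G_{aa}|^2\rho_b(i2^j)\big)^{1/2}\,
2^{-j/2}\|\Pi_jR\chi(X)\|_\HS
\lesssim_{L,\ell}\big(n\varepsilon_{\ell'}^{1/2}\big)^{1/2}n^{-1/2}=\varepsilon_{\ell'}^{1/4}.
\]
It is essential that this bound is uniform in $n$.

By \eqref{eq:div} we have now shown that
\[
\dv_{\sigma'}Y_1\approx\Theta F_n\Tr\big[R\,(g\Gamma\chi+\chi\Gamma g)(X)\big].
\]
On the support of $F_n$, formula \eqref{eq:Gamma} and partial fractions give
\begin{align*}
\Gamma g(x)&=-\frac{x\Tr g}{1+x^2}+O(\jb x^{-2}),\\
\Gamma\chi(x)&=\Tr\psi+O\big(\av_K(1+|\m(iK)|)\min(1,\jb x/K)\big).
\end{align*}
In the second line we used $Kr_{iK}(x)=i+O(\min(1,|x|/K))$. Note also that $\chi=x\psi$ and that
$\av_K|\m(iK)|^2$ is bounded. By Cauchy--Schwarz in $K$,
\[
|g\Gamma\chi+\chi\Gamma g-g_n|(x)\lesssim\jb x^{-2}\big(n^{-1}\log(2\jb x)\big)^{1/2}.
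\]
The right side has $L^1$ norm $O(n^{-1/2})$. The second bound in \eqref{eq:Eav} now gives
$\dv_{\sigma'}Y_1\approx\Tr(RY_0)$.

\subsubsection*{The last relation}

Factoring $g$ once more, we find
\[
|\Tr(R'Y_1)|\lesssim\|\chi\|_\infty\,\|r_i(X)R'\|_\HS\,\|r_i(X)R\|_\HS .
\]
The expectation of the right side is $O_{\ell,\ell'}(1/n)$. This completes \eqref{eq:chain} and the
proof of Proposition \ref{prop:FP}. \qed

\section{Stationary solution}\label{sec:stat}

Condition on $(E,\m_\infty)$, with $\alpha>0$. Subtracting the constant $\Re\m_\infty$ from $\m$
adds $2\Re\m_\infty\Tr g$ to $\Tr\Gamma g$. After this subtraction and a dilation, we have a
stationary process of intensity one such that
\begin{equation}\label{eq:norm}
\m(iy)\to i\pi\ \text{ almost surely},\qquad\E\,\cL(F,g)=0\ \text{ for all }F\text{ and }g.
\end{equation}

\begin{proposition}\label{prop:unique}
A stationary process of intensity one that satisfies \eqref{eq:norm} is $\Sine_1$. Its sequence of
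spacings is ergodic under the Palm measure.
\end{proposition}

The proof has three steps. The first follows the way in which loop equations give rigidity in
\cite{BMP}. The last uses the convexity of the energy in the spacings, as in \cite{EHL}, through
Maurey's argument for concentration \cite{Maurey}.

\subsection{Rigidity}

Take $g=r_{iy}-r_{iy'}$ with $y\geq1$, and the test function $F\vartheta(|\m(iy')|/10)$. Let
$y'\to\infty$. By \eqref{eq:Gamma} and bounded convergence,
\[
\E\big[F\,(\m(iy)^2+\pi^2+\m'(iy))\big]=2\,\E\,\partial_{r_{iy}}F .
\]
Write $\mu=\m(iy)$, and choose $F=\vartheta(|\mu|/s)\,(\bar\mu^2+\pi^2)/(1+|\mu|^2)$ with $s\ge1$.
This function of $\mu$ has bounded gradient, so $|\partial_{r_{iy}}F|\lesssim\Im\mu/y^2$. Moreover
$|\m'(iy)|\le\Im\mu/y$ and $\E\Im\mu=\pi$. Finally, $|\mu+i\pi|^2$ is comparable to $1+|\mu|^2$.
Hence
\[
\E\big[\vartheta\,|\mu-i\pi|^2\big]\lesssim y^{-1}\E\big[\vartheta\,|\mu-i\pi|\big]+y^{-2}.
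\]
Apply Cauchy--Schwarz and let $s\to\infty$. We get $\E|\m(iy)-i\pi|^2\lesssim y^{-2}$.

Let $\mathsf N(t)$ be the counting function of the points, with $\mathsf N(0)=0$. Since
$\arctan(1/x)-x/(1+x^2)=O(\jb x^{-2})$,
\[
\pi\mathsf N(t)=\Im\int_i^{t+i}\m(w)\,dw+O\big(|\m(i)|+|\m(t+i)|\big).
\]
Move the horizontal segment to height $1+|t|$ and use stationarity. This shows that
$\mathsf N(t)-t$ has $L^2$ norm $O(\log(2+|t|))$. Apply the Borel--Cantelli lemma at the points
$t=\pm j^{3/2}$, and use monotonicity in between. There is then an almost surely finite $C_*$ with
\begin{equation}\label{eq:rigid}
|\mathsf N(t)-t|\le C_*\jb t^{2/5}\qquad\text{for all }t.
\end{equation}
It follows that $\m(w)=\lim_{T\to\infty}\sum_{|x_k|\le T}(x_k-w)^{-1}$. Indeed the two sides differ
by a constant, and both tend to $i\pi$ as $w\to i\infty$.

\subsection{The joint density in a window}

Write $g=q/(1+x^2)$ and $x=\tan(\theta/2)$. A direct computation gives
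\[
\Tr\Gamma g=\sum_{k,l}\frac{(q(x_k)-q(x_l))\cot\frac{\theta_k-\theta_l}2}{(1+x_k^2)(1+x_l^2)}
-2\Re\m(i)\sum_kg(x_k)+\sum_kg'(x_k).
\]
Where $\m(i)$ is bounded, this is continuous in the $C^1$ norm of $q$ on the circle. Trigonometric
polynomials $q$ give elements of $\cR$, and they are dense in that norm. So \eqref{eq:norm} extends
to $g\in C_c^\infty$. For the same reason, $F$ may also depend on finitely many sums
$\sum_kf(x_k)$ with $f\in C_c^\infty$.

Fix an interval $A=(0,T)$. Let $x_1,\dots,x_n$ be the points in $A$, and put
$\m_{\rm out}(w)=\m(w)-\sum_{k\le n}r_w(x_k)$. Suppose that $g\in C_c^\infty(A)$. Then $\partial_g$
annihilates $\sum_kf(x_k)$ whenever $f$ is constant near the support of $g$. It also annihilates
$\m(i)-\sum_kf(x_k)r_i(x_k)$ whenever $f=1$ there. These statistics determine $(n,\m_{\rm out})$,
so we may condition on $(n,\m_{\rm out})$ in \eqref{eq:norm}. This conditioning bounds $\m(i)$, so
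the cutoff in $F$ is no longer needed. The identity becomes
\begin{equation}\label{eq:window}
\E\Big[\sum_k\partial_kv_k+\sum_{k<l}\frac{v_k-v_l}{x_k-x_l}-\sum_kv_k\,\m_{\rm out}(x_k)
\ \Big|\ n,\m_{\rm out}\Big]=0,\qquad v_k=Fg(x_k).
\end{equation}

Every permutation equivariant polynomial vector field is a sum of fields $v_k=Fx_k^j$, with $F$ a
polynomial in the power sums. A smooth function of $\sum_kf(x_k)$, for suitable
$f\in C_c^\infty(A)$, confines all $n$ points to a compact part of $A$. By approximation in $C^1$,
\eqref{eq:window} therefore holds for every smooth equivariant field $v$ with compact support in
$A^n$.

Take $v_k=F\sum_l\varepsilon f((x_k-x_l)/\varepsilon)$. Here $F\ge0$ is a symmetric cutoff, and
$f\in C_c^\infty$ equals the identity near $0$. As $\varepsilon\to0$ the integrand in
\eqref{eq:window} stays bounded. It tends to zero at simple configurations, and to a positive
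multiple of $F$ at all others. So there are no multiple points.

The set of simple ordered configurations is connected. On it, \eqref{eq:window} states that the
conditional law, divided by
\begin{equation}\label{eq:DLR}
\prod_{k<l}|x_k-x_l|\,\prod_ke^{\mathcal V(x_k)},\qquad\mathcal V'=-\m_{\rm out},
\end{equation}
has zero gradient as a distribution. Hence the conditional density is proportional to
\eqref{eq:DLR}.

\subsection{Identification of the limit}

Now fix a large $n$. Number the positive points $x_1<x_2<\cdots$, and let $T=x_{n+1}$. Further
conditioning shows that \eqref{eq:DLR} also holds for this random window. By \eqref{eq:rigid} and
integration by parts,
\[
\m_{\rm out}(x)=\log\frac x{T-x}+O\Big(\frac{n^{2/5}}{\min(x,T-x)}\Big),\qquad T=n+O(n^{2/5}).
\]
The implied constants depend only on the conditioning data, and they are tight in $n$. In the
variables $\xi_k=x_k/T$ we get
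\begin{equation}\label{eq:force}
\frac{d}{d\xi}\mathcal V(T\xi)=n\log\frac{1-\xi}\xi+O\Big(\frac{n^{2/5}}{\min(\xi,1-\xi)}\Big).
\end{equation}

Let $\mathcal C_n$ be the convex set of ordered $\xi$ such that $|\xi_k-k/n|\le n^{-0.59}$ and
$n^{-2}\le\xi_k\le1-n^{-2}$ for all $k$. Then $\P(\xi\in\mathcal C_n)\to1$. The first condition
follows from \eqref{eq:rigid}. For the second we need $\P(x_1<2/n)\to0$, which is clear, and
$\P(x_{n+1}-x_n<2/n)\to0$. The latter holds because the law of the spacings has a fixed integrable
density with respect to the shift invariant Palm law.

Let $\mu_n$ be the probability measure on $\mathcal C_n$ with density proportional to
\[
e^{-\mathcal H(\xi)}=\prod_{k<l}|\xi_k-\xi_l|\,\prod_k\xi_k^{-n\xi_k}(1-\xi_k)^{-n(1-\xi_k)} .
\]
It does not depend on the process. The counting functions of two elements of $\mathcal C_n$ differ
by $O(n^{0.41})$, and they agree outside $[n^{-2},1-n^{-2}]$. By \eqref{eq:force}, the logarithm of
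the ratio of \eqref{eq:DLR} to $e^{-\mathcal H}$ thus varies by $O(n^{0.81}\log n)$ on
$\mathcal C_n$. So the conditional law of $\xi$, restricted to $\mathcal C_n$, is at most
$e^{o(n)}\mu_n$.

Fix a bounded Lipschitz function of finitely many consecutive values
$\log(n(\xi_{k+1}-\xi_k))$, and let $\Phi_n(\xi)$ be its average over $k$. Every term of
$\mathcal H$ is convex. Keeping only the nearest neighbour terms, and writing $d_k$ and $d_k'$ for
the spacings of $\xi$ and $\xi'$, we have
\[
\frac{\mathcal H(\xi)+\mathcal H(\xi')}2-\mathcal H\Big(\frac{\xi+\xi'}2\Big)
\ge\sum_k\log\frac{d_k+d_k'}{2\sqrt{d_kd_k'}} .
\]
If $|\Phi_n(\xi)-\Phi_n(\xi')|\ge\varepsilon$, then $|\log(d_k/d_k')|$ is bounded below for a
positive fraction of the indices. The right side is then at least $c_\varepsilon n$. Let $a_n$ be a
median of $\Phi_n$ under $\mu_n$. The Pr\'ekopa--Leindler inequality gives
\[
\mu_n(|\Phi_n-a_n|\ge\varepsilon)\le4e^{-2c_\varepsilon n}.
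\]

Hence $\Phi_n-a_n\to0$ in probability for our process. By the ergodic theorem, $\Phi_n$ converges
almost surely to a conditional Palm expectation. This limit must be the constant $\lim a_n$, which
is the same for all solutions of \eqref{eq:norm}. So the solution is unique, and its spacings are
ergodic.

Finally, let $H$ be a GOE matrix with off-diagonal variance $1/N$, and take $I=[-1,1]$. Gaussian
integration by parts gives $\E\mathcal D_n=\E[F_n\Tr(Hg_n(X))]$. Since $\Tr g_n=0$, we may replace
$H$ by $X/N$, and the result is $O_n(N^{-1}\log N)$. Thus \eqref{eq:goal} holds for the GOE, and
its bulk limit $\Sine_1$ solves \eqref{eq:norm}. This proves Proposition \ref{prop:unique}. \qed

\begin{proof}[Proof of Theorem \ref{thm:proc}]
Tightness was shown at the start of Section \ref{sec:spec}. Propositions \ref{prop:FP} and
\ref{prop:unique} identify the limit. The number of points in a bounded interval is at most a
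constant times $\Im\m(i)$. It is uniformly integrable by Proposition \ref{prop:apriori}(c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gaps}]
Put $\phi_k=\phi(s_k,\dots,s_{k+j-1})-\bar\phi$, and $\phi_k=0$ for $k>N-j$. For any $T>0$,
\[
\frac1N\sum_k\phi_k=\int_\R\frac1T\sum_{k:\ 0<N(\lambda_k-E)<T}\phi_k\ dE .
\]
Since $\Tr H^2\lesssim N$, the energies outside $I=[-b,b]$ contribute $O(b^{-2})$. The rest has
$L^1$ norm at most
\[
2b\,\E\Big|\frac1T\sum_{0<x_k<T}\phi_k\Big| .
\]
Every limiting configuration is either empty, or simple and infinite in both directions. So, by
Theorem \ref{thm:proc}, this expectation converges along subsequences to its value for a mixture of
dilated $\Sine_1$ processes with $\E\alpha<\infty$. That value tends to zero as $T\to\infty$, by
ergodicity and the scale invariance of $\phi$. Now let $b\to\infty$.
\end{proof}

\section{Imaginary anti-symmetric ensembles}\label{sec:anti}

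We prove Theorem \ref{thm:tour}. Section \ref{sec:row} applies unchanged, with the range of $T$ in
Lemma \ref{lem:row} regarded as a real Euclidean space.

In Section \ref{sec:spec}, let $D_{ab}$ and $h_{ab}$ refer to the variable $B_{ab}=-B_{ba}$, and
multiply $R$ by $i$. Then $R$ is Hermitian. Take
\[
\Delta_{ab}=i(e_ae_b^{\mathsf T}-e_be_a^{\mathsf T}),\qquad
\dv Y=-i\sum_{a,b}(\partial_{ab}Y)_{ab}.
\]
With the same factor $-i$ on its left side, \eqref{eq:ibp2} remains valid. Formula \eqref{eq:PQ}
becomes
\[
-i(P\Delta_{ab}Q)_{ab}=P_{aa}Q_{bb}-P_{ab}Q_{ab}.
\]
The estimates of Subsection \ref{sec:err} use only the absolute values of these two products, so
they are unaffected.

What changes is the exact computation \eqref{eq:div}. The sum of $P_{ab}Q_{ab}$ is
$\Tr(P^{\mathsf T}Q)$, and now $X^{\mathsf T}=-X-2NE$. Choose the function $\varphi$ to vanish for
$E$ near $0$. On its support, for $f_1,f_2\in\cR$,
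\[
|f_1(-x-2NE)f_2(x)|\lesssim N^{-1}\big(\jb x^{-1}+\jb{x+2NE}^{-1}\big).
\]
After averaging over $E$, each trace $\Tr(P^{\mathsf T}Q)$ is therefore
$O_{n,\ell}(N^{-1}\log N)$. Likewise, differentiating $F$ in $\dv(Fg(X))$ gives its derivative in
the direction $g(X)-g(X)^{\mathsf T}$, and the transposed part is negligible.

So \eqref{eq:div} holds, up to errors that vanish as $N\to\infty$, with
\[
\Gamma r(x)=\Tr r[x,\cdot\,],\qquad\cL(F,g)=F\Tr\Gamma g+\partial_gF .
\]
Now $\Gamma r_w=-\m(w)r_w$. The expansions of $\Gamma g$ and $\Gamma\chi$ remain true, and
Proposition \ref{prop:FP} follows for this $\cL$.

In Section \ref{sec:stat}, the term $\m'(iy)$ disappears from the rigidity argument. The last two
sums in \eqref{eq:window} acquire a factor $2$. Hence the densities \eqref{eq:DLR} and
$e^{-\mathcal H}$ are squared, which does not affect the proof of uniqueness. Integration by parts
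in the joint eigenvalue density of the GUE gives $\E\mathcal D_n=\E[F_n\Tr(Hg_n(X))]$ for the
present $\cL$. The unique solution is therefore $\Sine_2$. \qed

\section{Conclusions}\label{sec:concl}

The random walk approach of \cite{JS} does remove the need for independent entries. For statistics
averaged over the spectrum, the reversibility of one step is enough. Conditions (A) and (B) spread
out the eigenvectors. Condition (C) ensures that the force produced by the interaction cannot tell
neighbouring eigenvalues apart. Phase transitions and slow mixing of the entries play no part in
the argument.

Several questions are left open. The proof gives no rate of convergence, and it says nothing about
a fixed energy or the spectral edge. Hard constraints such as regularity violate (A). So do the
vanishing blocks that arise when a Wishart matrix is linearised. A formal calculation suggests that
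a Hamiltonian built from the level spacings themselves has couplings of order $N^{-1/2}$. We
therefore expect the exponent in (C) to be the natural one, but we have not proved that it is
optimal.

\appendix
\section{The examples}

\paragraph{Summable interactions.}
Suppose that $|h_e|\le\Lambda_0$ and $\sum_f|J_{ef}|\le\Lambda_0$ for all $e$ and $B$. Then (A)
holds, and $\|J\|\le\Lambda_0$ by Schur's test. This gives (B) and (C), and covers example (iii).

\paragraph{Graphs and tournaments.}
Changing one edge alters a homomorphism density by $O(N^{-2})$. Its second difference is
$O(N^{-3})$ for two edges with a common vertex, and $O(N^{-4})$ for disjoint edges. Let
$U=N^2\Psi(t_1,\dots,t_k)$ with $\Psi\in C^2$. Then $h_e=O(1)$, while $J_{ef}$ is $O(N^{-1})$ and
$O(N^{-2})$ in the two cases. So the interaction is summable. This covers (i) and (iv).

\paragraph{Matrix models.}
Let $U=-N\Tr V(B/\sqrt N)$ with $V\in C_c^\infty(\R)$, and extend $U$ to all real symmetric
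matrices. Fourier inversion and Duhamel's formula bound its $k$th derivative, for $k\ge2$, by
\[
|U^{(k)}[\Delta_1,\dots,\Delta_k]|\lesssim_kN^{1-k/2}\prod_i\|\Delta_i\|_\HS .
\]
Write $U_e$, $U_{ef}$ and so on for partial derivatives in the entries, evaluated at $B$. Then
\[
h_{ab}=U_{ab}+O(1)=-2\sqrt N\,V'(B/\sqrt N)_{ab}+O(1).
\]
This gives (A), because $V'$ is bounded. For $e\ne f$, the coupling is the mean of a second
derivative over a square. Taylor's formula gives
\[
J_{ef}=U_{ef}-B_eU_{eef}-B_fU_{eff}+O(N^{-1}).
\]
The matrix $(U_{ef})$ has bounded operator norm, with or without its diagonal. For each $e$ we have
$\sum_fU_{eef}^2\lesssim N^{-1}$. So the other three terms have bounded Hilbert--Schmidt norm on
the block of any one row, which gives (B). The same bounds give
$\sum_{e,f}J_{ef}^2\lesssim N^2$, and hence (C). This covers (ii).

\end{document}
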